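# Universally Optimal Strategies for Interference Channels with Any Number of Message Passing Rounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—An interference network admits a universally optimal strategy if its transmitters, each knowing only nearby channel gains, can attain the full-information sum-capacity in every state. The topologies with this property were known for one and two hops of knowledge, the latter being 1.5 rounds of message passing. We consider any number of hops. Call a user informed if its transmitter sees every link of its connected component. For every topology, we show that universal optimality requires an informed user in each component, and requires every user on an undirected cycle of the interference graph to be informed. Otherwise a fixed fraction of the sum-capacity is lost in some states, in both the deterministic and the Gaussian model. If every receiver hears an interferer, the condition is also sufficient: exactly in the deterministic model, and within a constant number of bits per user in the Gaussian model. In the deterministic model, it is also sufficient if no user both causes and suffers interference. A nine-user example shows that it is not sufficient for all topologies.

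## I. INTRODUCTION

A transmitter in a large wireless network learns the channel gains by exchanging messages with its neighbors, and each round extends its view by two hops. When the exchange stops, different transmitters know different parts of the network. We ask how many rounds a given topology needs before these mismatched views cost nothing in sum-rate.

Aggarwal, Liu and Sabharwal [1] formulated this question and studied Z-channels and stacks of Z-channels. Aggarwal, Avestimehr and Sabharwal [2] treated all deterministic topologies with 1.5 rounds. They showed that a universally optimal strategy exists exactly when each component is one-to-many or fully connected, and they posed the case of $d.5$ rounds, $d>1$, as an open problem. In [3], the same authors extended their theorem to Gaussian channels, showed that its failure costs a fraction of the sum-capacity, and settled the case of one hop. They also considered three hops, but left the characterization for general views open. The scheduling algorithms of [4] use sub-networks of small diameter, in which the local views are sufficient for optimal operation.

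In this paper, we give one graph condition for all view lengths. It is necessary for every topology, and for two hops it reduces to the characterization in [2], [3]. It is sufficient whenever every receiver hears an interferer, which solves the problem of [2] for those topologies and every $d$. The condition has two consequences that do not depend on knowing the sum-capacity. First, one unseen link, however distant, is enough to make a transmitter on a cycle act suboptimally. Second, the users in a tree directed away from the rest of the network can choose their codes without knowing that rest, even if it needs nonlinear codes.

Several tools come from earlier work. Zeroing links to isolate a small sub-network is the method of [2]. Giving priority to the victims of interference extends the strategies of [1], [2]. Our outer bound follows the level-by-level reasoning of [6], and our two-slot code for odd cycles is related to coded set scheduling [3]. The comparison of Gaussian and deterministic channels through digit expansions follows [7].

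Section II sets up the model, Section III states and proves the main result, and Section IV concludes. Appendix A contains the constructions on cycles, and Appendix B treats the Gaussian channel.

## II. PROBLEM FORMULATION

There are $K$ users, and user $i$ has transmitter $T_i$ and receiver $D_i$. A *topology* $G$ is a bipartite graph on these nodes containing all direct links $T_iD_i$. A *state* $H$ assigns a gain, possibly zero, to every link. Other pairs have gain zero.

In the deterministic model [5], the gains are integers $n_{ij}\ge0$ and
$$Y_j=\sum_i \mathbf S^{q-n_{ij}}X_i,\qquad X_i\in\mathbb F_2^q,$$
where $\mathbf S$ is the down-shift and $q$ is any upper bound on the gains. We number the *levels* of $X_i$ from the most significant, and the *heights* of $Y_j$ from the least significant. Thus level $l\le n_{ij}$ of $T_i$ arrives at height $n_{ij}+1-l$ of $D_j$. In the Gaussian model, $Y_j=\sum_i a_{ij}X_i+\xi_j$, with complex gains, unit-variance noise and unit average power constraints.

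A link is within $h$ hops of a node if one of its ends is at distance at most $h-1$ from that node. With an *$h$-hop view*, transmitters see the gains within $h$ hops and receivers see those within $h+1$ hops. A receiver therefore knows the view of every adjacent transmitter. The protocol of [1] with $d.5$ rounds gives $h=2d$.

A *strategy* chooses each encoder and decoder from the node's view, for every block length $N$. In every state, the rates must converge to some $R_i$ and the error probabilities must vanish. As in [3], the nodes know $G$. Remark 1 removes this assumption for $h\ge2$.

**Definition 1** ([1], [3]). *Let $C_{sum}$ be the sum-capacity with full information. A strategy is universally optimal if $\sum_iR_i=C_{sum}$ in every state. The normalized sum-capacity $\alpha^*(h)$ is the supremum of the $\alpha$ for which some strategy achieves $\sum_iR_i\ge\alpha C_{sum}-\tau$ in every state, with $\tau$ independent of the state.*

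Different components do not interact, so we take $G$ connected. We write $\mathbb H$ for entropy. For a vector $p$, we write $p(A)=\sum_{l\in A}p(l)$, $p[m]=p(\{1,\dots,m\})$, and $|p|$ for the sum of all entries.

## III. EXISTENCE OF UNIVERSALLY OPTIMAL STRATEGIES WITH $h$ HOPS

**Definition 2.** *The interference graph has the users as vertices and an arc $i\to j$ for each cross link $T_iD_j$. Paths, cycles and degrees ignore the directions of arcs. Two opposite arcs form a cycle of length two.*

**Definition 3.** *A user is informed if its transmitter sees every link. The topology is $h$-covered if at least one user is informed and every user on a cycle is informed.*

**Theorem 1.** *Let $G$ be a connected $K$-user topology and let $h\ge1$.*

1) *If $G$ is not $h$-covered, then $\alpha^*(h)<1$ in both models. The deterministic model then has no universally optimal strategy even with gains restricted to $\{0,1,2,3\}$.*

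2) *Suppose that $G$ is $h$-covered and that every user without an incoming arc is informed. Then the deterministic model has a universally optimal strategy. The Gaussian model has a strategy within $cK$ bits of $C_{sum}$ in every state, where $c$ is an absolute constant.*

3) *Suppose that $G$ is $h$-covered and that no user has both an incoming and an outgoing arc. Then the deterministic model has a universally optimal strategy.*

**Corollary 1.** *If every receiver hears an interferer, a universally optimal strategy with $d.5$ rounds exists in the deterministic model if and only if*
$$\operatorname{dist}_G(T_i,D_j)\le 2d-1\quad\text{for every user } i \text{ on a cycle and every user } j.$$
*For these topologies, the same condition is necessary and sufficient for a bounded gap in the Gaussian model.*

For example, let two users interfere with each other, and let each head a directed chain of $m$ further users. Then $d=m+1$ is necessary and sufficient, while informing every transmitter takes $d=2m+1$.

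To recover the theorems of [2], [3], take $h=2$. A user is then informed exactly when its transmitter reaches every receiver. An $h$-covered tree is therefore one-to-many. An $h$-covered graph with a cycle has two informed users, and every other user forms a triangle with them, so the topology is fully connected. Part 2 applies in both cases.

We prove the converse first and then the achievability.

### A. Two facts about views

**(V1)** An uninformed transmitter misses the direct link of some other user $x$. It misses all links at $D_x$ if $h$ is even, and all links at $T_x$ if $h$ is odd. Indeed, since $G$ is bipartite, a link is seen exactly when its receiver (for even $h$) or its transmitter (for odd $h$) is within distance $h-1$.

**(V2)** Suppose that user $j$ separates user $i$ from a link, meaning that every path in $G$ from $T_i$ to the link meets $T_j$ or $D_j$. If $T_i$ sees the link, so does $T_j$. This holds because $T_j$ is at least as close as $T_i$ to both $T_j$ and $D_j$.

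### B. Converse

We use the deterministic channel over any finite abelian group $\mathcal A$ in place of $\mathbb F_2$, with logarithms to base $|\mathcal A|$. Let $\mathcal P(H)$ be the polytope of vectors $R\ge0$ for which there are $p_i,u_i\in[0,1]^q$ with
$$p_i(l)+u_j(n_{ij}+1-l)\le1\qquad(i\ne j,\ 1\le l\le n_{ij}),\tag{1}$$
$$R_j\le u_j[k]+p_j[n_{jj}-k]\qquad(0\le k\le n_{jj}).\tag{2}$$

**Lemma 1.** *For independent input blocks of length $N$, the vector $(I(X_j;Y_j)/N)_j$ lies in $\mathcal P(H)$, with $p_i(l)=\mathbb H(X_{i,l}\mid X_{i,<l})/N$. Hence $\mathcal P(H)$ contains the capacity region.*

*Proof:* Let $Z_j$ be the total interference at $D_j$, indexed by height, and put $u_j(s)=1-\mathbb H(Z_{j,s}\mid Z_{j,>s})/N$. For $s=n_{ij}+1-l$, the block $Z_{j,>s}$ is determined by $X_{i,<l}$ and the other users' inputs. Conditioning on these gives (1). The lowest $k$ heights of $Y_j$ have entropy at most $Nk$, so
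$$I(X_j;Y_j)=\mathbb H(Y_j)-\mathbb H(Z_j)\le Nk+Np_j[n_{jj}-k]+\mathbb H(Z_{j,>k})-\mathbb H(Z_j).$$
This is (2). Fano's inequality gives the last claim. ∎

Since $R_i\le p_i[n_{ii}]$ and $R_j\le u_j[n_{jj}]$, constraint (1) implies
$$R_i+R_j\le\max(n_{ij},n_{jj})\qquad\text{if } i\neq j,\ n_{ij}\ge n_{ii}.\tag{3}$$
We also use the following fact.

**(P)** If $r_1,\dots,r_{2a+1}\in[0,1]$ and $r_i+r_{i+1}\le1$, then $\sum r_i\le a+1$, with equality only at $(1,0,1,\dots,1)$. To see this, remove any odd-numbered term and pair the rest.

An *integer scheme* uses a fixed number of slots and integer encoding and decoding matrices $V_i,U_j$. It satisfies $U_jM_{ij}V_i=I$ for $i=j$ and $0$ otherwise, where $M_{ij}$ is the channel matrix over those slots. Such a scheme works over every $\mathcal A$. Call $H$ *tight* if an integer scheme attains the maximum sum $\sigma(H)$ over $\mathcal P(H)$, and call the points attaining that maximum *optimal*.

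*Reversing* a state replaces $n_{ij}$ by $n_{ji}$. This preserves $\mathcal P(H)$, by exchanging $p$ and $u$. It also preserves tightness, by the usual reciprocity of linear schemes: transpose all matrices and reverse the order of the levels.

**Lemma 2.** *Let $C$ be a cycle with any orientation and let $w\in C$. There are $m\in\{1,2\}$ and tight states $H^+,H^-$, supported on the arcs and direct links of $C$ and with gains at most 3, such that:*

- *$n_{ww}^+\ge m$, and $H^-$ arises from $H^+$ by replacing every $n_{wj}$ with $(n_{wj}-m)^+$;*
- *for every $v\in C\setminus\{w\}$, the rate $R_v$ is constant on the optimal points of each state, and the two constants differ.*

The proof is in Appendix A.

*Proof of Theorem 1, part 1:* We construct two or three tight states with the following property: one cannot choose an optimal point in each so that equal views give equal rates. Unspecified gains are zero.

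*Case 1: a user $v$ on a cycle $C$ is uninformed.* Take $x$ from (V1).

Suppose first that $x\in C$. For odd $h$, apply Lemma 2 with $w=x$. The two states differ only at $T_x$. For even $h$, apply it to the reversed cycle and reverse back, so that the states differ only at $D_x$. Either way $T_v$ has one view but needs two different rates.

Now suppose that $x\notin C$. If $v$ separates the rest of $C$ from $x$, then by (V2) the other users of $C$ also miss $n_{xx}$, and we replace $v$ by one of them. We may thus choose a path $w,y_1,\dots,y_s=x$ that meets $C$ only in $w\ne v$. Our two states will differ only in $n_{xx}$. Reversal preserves this property, so we may assume that the first arc is $w\to y_1$.

Put $H^+$ on $C$. Give gain $m$ to the arcs of the path and to the direct links of the $y_t$, except that $n_{xx}\in\{0,m\}$. The path users with nonzero direct gain are $y_1,\dots,y_a$, where $a=s-1$ or $a=s$.

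If $a$ is even, pairing these users in (3) bounds the sum by $\sigma(H^+)+am/2$. This is attained by letting $y_2,y_4,\dots$ send uncoded while $C$ uses its scheme for $H^+$. Every optimal point therefore has the $H^+$ value of $R_v$.

If $a$ is odd, (1) and (2) give $R_{y_1}\le m-p_w[m]$. Replace $p_w(l)$ by $p_w(l+m)$, padded with zeros, and replace $R_w$ by $(R_w-p_w[m])^+$. The rates on $C$ then satisfy (1) and (2) for $H^-$. Pairing $y_2,\dots,y_a$ bounds the total by $\sigma(H^-)+(a+1)m/2$. This is attained when $y_1,y_3,\dots$ send uncoded, $T_w$ leaves its top $m$ levels empty, and $C$ uses its scheme for $H^-$. Every optimal point now has the $H^-$ value of $R_v$, although the view of $T_v$ has not changed.

*Case 2: the interference graph is a tree and nobody is informed.* Let each user $i$ point to its neighbor in the direction of a user $x(i)$ given by (V1). Some neighbors $v,w$ point to each other. Give gain 1 to all arcs and direct links on the path from $x(v)$ to $x(w)$, but allow the two end direct gains to be 0 or 1.

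These two gains control the parities of the numbers of active users on the two sides of the edge $vw$. Neither $T_v$ nor $T_w$ sees the gain that controls the opposite side. All these states are tight, by (3) and alternate uncoded transmission. If the side of $v$ is odd and the side of $w$ is even, (P) forces $R_v=1$. With the opposite parities it forces $R_w=1$. When both sides are odd, equal views give $R_v=R_w=1$, contradicting (3).

This rules out universal optimality with gains at most 3. Multiplying all gains by $b$ preserves equality of views and is the same as using $\mathcal A=\mathbb F_2^b$. Suppose that $\alpha$ is achievable, divide the rates by $b$, and let $b\to\infty$ along a subsequence. We obtain a point of each $\mathcal P(H)$ with sum at least $\alpha\sigma(H)$, and equal views still give equal rates. If $\alpha$ could approach 1, compactness would give the optimal points just excluded. So $\alpha^*(h)<1$. Appendix B transfers this argument to the Gaussian model. ∎

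### C. Achievability

**Lemma 3.** *In an $h$-covered topology, repeatedly deleting uninformed users of degree one deletes all uninformed users.*

*Proof:* Suppose that an uninformed user $j$ remains. It lies on no cycle and has two remaining edges. Each leads, on its own side of $j$, to a cycle or to a remaining leaf, and hence to an informed user. Every link is separated by $j$ from one of these two informed users. By (V2), $j$ is informed, a contradiction. ∎

In particular, if every user has degree at least two, then $\alpha^*(h)=1$ holds exactly when everyone is informed.

The *parent* of an uninformed user $j$ is its neighbor at the time of deletion. Let $B_j$ consist of $j$ and its descendants. By (V2), $T_j$ sees all links among the users of $B_j$.

Assume now the hypothesis of part 2. Every uninformed user has an incoming arc. Induction from the leaves shows that each parent-child arc points to the child. Thus an uninformed user is interfered with only by its parent, and an informed user only by informed users.

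*Choice of levels.* We define a set $A_j\subseteq\{1,\dots,n_{jj}\}$ for each uninformed $j$, children first. For a child $j$ of $i$ and $0\le k\le n_{jj}$, put
$$W_{j,k}=\{l\ge1:\ n_{ij}-k<l\le n_{ij}\},\qquad c_{j,k}=k-|A_j\cap(n_{jj}-k,n_{jj}]|.$$
The window $W_{j,k}$ contains the levels of $T_i$ that reach the lowest $k$ heights of $D_j$. The number $c_{j,k}$ is the room that $j$ leaves there. Define
$$\lambda_j(p)=\max_k\big(p(W_{j,k})-c_{j,k}\big)\ge0.$$
Call $p\in[0,1]^q$ *admissible* for $i$ if $\lambda_j(p)=0$ for every child $j$. An uninformed user $i$ scans $l=1,\dots,n_{ii}$ and adds $l$ to $A_i$ whenever the indicator of the set stays admissible. This uses only gains inside $B_i$.

Every $p$ can be *trimmed* to an admissible $p'\le p$ with
$$|p|-|p'|\le\sum_{j\text{ child of }i}\lambda_j(p).\tag{4}$$
For one child, remove mass $\lambda_j(p)$ from levels $n_{ij},n_{ij}-1,\dots$ in that order. Each of its windows is emptied or loses $\lambda_j(p)$. Then take the coordinatewise minimum over the children.

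**Lemma 4.** *If $(R,p,u)$ satisfies (1) and (2), and $j$ is a child of $i$, then*
$$\sum_{t\in B_j}R_t\le\sum_{t\in B_j}|A_t|-\lambda_j(p_i).$$

*Proof:* We first show that every $p'$ admissible for $j$ has $p'[m]\le|A_j\cap[1,m]|$ for $m\le n_{jj}$. Use induction on $m$. The step is immediate if $m\in A_j$. Otherwise, some window containing $m$ was already full when $m$ was scanned. If that window starts at $a$, then $p'(\{a,\dots,m\})\le|A_j\cap[a,m]|$, and we apply the hypothesis at $a-1$.

Together with (4), this gives
$$p_j[m]\le|A_j\cap[1,m]|+\sum_{t\text{ child of }j}\lambda_t(p_j).$$
Constraints (1) and (2) give
$$R_j\le k-p_i(W_{j,k})+p_j[n_{jj}-k].\tag{5}$$
Hence $R_j\le|A_j|+c_{j,k}-p_i(W_{j,k})+\sum_t\lambda_t(p_j)$. Minimize over $k$ and add the statement of the lemma for each child of $j$, which holds by induction. ∎

It remains to show that fixed codes of rates $|A_j|$ can coexist with a trimmed version of an arbitrary code.

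A *layered code* with rates $r$ has messages $(m_1,\dots,m_q)$, where $m_l$ takes $\lfloor2^{Nr(l)}\rfloor$ values and level $l$ depends only on $m_1,\dots,m_l$. A message is *separated* if, for each $l$, every change of $m_l$ alone changes level $l$.

Identify the $N$ bits on a level with an element of $\mathbb F=\mathbb F_{2^N}$. A *scrambler* is a polynomial in $\mathbf S$ over $\mathbb F$ with nonzero constant term. Scramblers form a group and commute with the channel. Let $E_j\subseteq\mathbb F^q$ be the space of vectors supported on $A_j$.

**Lemma 5.** *Let a child $j$ of $i$ use a codebook contained in $g_jE_j$, for a fixed scrambler $g_j$. Let $T_i$ apply a uniformly random scrambler $g$ to a layered code with $r(l)\le(p(l)-\eta)^+$, where $p$ is admissible and $\eta>0$. If the message of $T_i$ is separated, $D_j$ errs with probability at most $n_{jj}2^{-N\eta}$.*

*Proof:* Let $x$ be the unscrambled codeword of $T_i$. The output of $D_j$ determines its own message unless some codeword $x'$ gives $\Delta=\mathbf S^{q-n_{ij}}(x-x')\ne0$ with
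$$g_j^{-1}g\Delta\in\mathbf S^{q-n_{jj}}E_j.$$
Let $k$ be the top nonzero height of $\Delta$. The left side is uniform over the vectors with top height $k$. The event is therefore impossible for $k>n_{jj}$, and otherwise has probability at most $2^{-Nc_{j,k}}$.

By separation, the two messages agree on all layers $l\le n_{ij}-k$. So there are at most $2^{Nr(W_{j,k})}-1$ such $\Delta$. Either $r(W_{j,k})=0$ or $r(W_{j,k})\le c_{j,k}-\eta$. A union bound over $\Delta$ and $k$ finishes the proof. ∎

*Proof of Theorem 1, part 2 (deterministic model):* An uninformed user $i$ independently places one of $\lfloor2^{N-\sqrt N}\rfloor$ symbols on each level of $A_i$, and applies a scrambler $g_i$. All its messages are separated. It chooses $g_i$ by a fixed rule to minimize the total error probability of its children, whose codes it can compute. By Lemma 5 with $\eta=N^{-1/2}$, that probability vanishes. Only the first $\max_jn_{ij}$ coefficients of $g_i$ matter, so the code depends only on $N$ and the gains inside $B_i$. Its rate tends to $|A_i|$.

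The informed transmitters know the state, so they can all carry out the same construction. Fix $\epsilon>0$. Take a full-information code for the whole network, of some length $N_0$, such that
$$\sum_iI(X_i;Y_i)\ge N_0(C_{sum}-\epsilon),\qquad \mathbb H(X_i\mid Y_i)\le\epsilon N_0\ \text{ for all } i.$$
Let $p_i$ be as in Lemma 1, and trim it to $p_i'$ for each informed $i$. Since $I(X_i;Y_i)\le N_0|p_i|$, Lemma 4 and (4) give
$$C_{sum}-\epsilon\le\sum_{i\text{ informed}}|p_i'|+\sum_{j\text{ uninformed}}|A_j|.\tag{6}$$

Put $r_i(l)=(p_i'(l)-2\epsilon)^+$. Treat $N_0$ channel uses as one letter, and generate a random superposition code [8] with $\lfloor N/N_0\rfloor$ letters and rates $r_i$, padded with zeros. Level $l$ is drawn from the law of $X_{i,l}$ given $X_{i,<l}$. The receiver $D_i$ treats interference as noise. A wrong message can first differ at layer $m$ only if $r_i(m)>0$. For such $m$,
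$$\sum_{l\ge m}r_i(l)\le\sum_{l\ge m}p_i(l)-2\epsilon<\frac1{N_0}I(X_i;Y_i\mid X_{i,<m}).$$
The packing lemma [8] shows that the average error probability vanishes. Also, $r_i(l)<p_i(l)$ whenever $r_i(l)>0$. The transmitted message is therefore separated with probability tending to one.

All informed transmitters now apply one common random scrambler. Their own receivers invert it, and Lemma 5 applies to their children. Some realization of the codes and the scrambler thus has vanishing total error probability, and a fixed rule selects one. Each receiver can compute the codes it hears, since it knows the views of the adjacent transmitters.

Finally, let $\epsilon\to0$ sufficiently slowly with $N$, along a sequence on which the rate vectors converge. By (6), the sum-rate is $C_{sum}$. The Gaussian case is proved in Appendix B. ∎

*Proof of Theorem 1, part 3:* Split the users into *sources*, which have no incoming arc, and *sinks*. Form a bipartite graph on the levels $l\le n_{ii}$ of sources and the heights $s\le n_{jj}$ of sinks. Join $(i,l)$ to $(j,s)$ when $l+s=n_{ij}+1$.

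Use (2) with $k=0$ for sources and $k=n_{jj}$ for sinks. Then $C_{sum}$ is at most the fractional independence number of this graph. The graph is bipartite, so this equals its independence number. Any independent set can be used for uncoded transmission.

Process the uninformed users of Lemma 3, children first. Each selects all its remaining vertices, and these are deleted together with their neighbors. A vertex has at most one remaining neighbor when it is selected, namely one belonging to the parent. Such a vertex lies in a maximum independent set of the remaining graph, as in the leaf rule of [9]. The selection of $j$ depends only on $B_j$. The informed users finish with a maximum independent set of what remains. ∎

**Remark 1.** For $h\ge2$, the strategies designed for $G$ can be made reliable in every topology, using node identities as in [2]. A transmitter stays silent unless the labeled graph it sees agrees with its view in $G$. The receiver of an active user then has the same neighbors as in $G$. It extends the views of its active neighbors to a state of $G$, adds simulated signals for its silent neighbors, and uses the decoder of that state. Unlike the two-hop rule of [2], this rule depends on the target topology $G$.

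### D. Covering alone is not sufficient

**Proposition 1.** *The topology $0\to1\to2\leftarrow3\to4\leftarrow5\to6\leftarrow7\to8$ is 6-covered, but its deterministic model has no universally optimal strategy for $h=6$.*

*Proof:* User 3 is informed, and $T_1$ does not see $n_{78}$. Let $n_{00}=n_{88}=1$ and $n_{78}=a\in\{1,2\}$. Give all other links gain 2.

Sum-rate 9 is achievable. Users $1,3,5,7$ send on level $3-a$, users $2,4,6$ send on level $a$, and users $0,8$ send on level 1. If $a=2$, user 0 repeats its bit on level 2, so that $D_1$ can cancel it.

For any code, (3) gives $R_0+R_1\le2$. Bound the rates of users $2,\dots,8$ as in part 3. Apply (1) to the pairs $(1,2),(3,4),(5,6),(7,8)$ on level $a$, and to $(3,2),(5,4),(7,6)$ on level $3-a$. This gives
$$R_2+\dots+R_8\le7-p_1(a)+o(1).$$
The code of $T_1$ is the same in both states, so optimality forces $p_1(1),p_1(2)\to0$. Then $R_1=0$, and the sum is at most 8. ∎

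## IV. CONCLUSIONS

For any number of message passing rounds, universal optimality requires full information at one transmitter of each component and at every transmitter on a cycle. When all receivers hear interference, nothing more is required. The least number of rounds is then given by graph distances, although the sum-capacity itself is unknown.

The classification is not complete for all topologies. It remains open for $h$-covered topologies in which an uninformed user has an interference-free receiver, apart from the deterministic networks in part 3 of Theorem 1. Proposition 1 shows that a further condition is needed there.

## APPENDIX A
## PROOF OF LEMMA 2

Number the users $0,\dots,L-1$ around the cycle.

**Even $L$:** Let $w=0$ and $m=2$. In $H^+$, put $n_{00}=2$ and give the other direct links and the arcs gain 1. There is one exception: if the two arcs at user 0 both enter it or both leave it, give one of them gain 2.

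Apply (2) to user 0, with $k$ equal to its number of incoming arcs. By (1), the two terms on the right are at most $1-R_1$ and $1-R_{L-1}$. Thus
$$R_0\le(1-R_1)+(1-R_{L-1}),$$
which also holds for $L=2$. Apply (P) to $(1-R_1,R_1,\dots,R_{L-1},1-R_{L-1})$. The sum-rate is at most $L/2+1$. Equality forces $R_v=1$ for even $v\ne0$ and $R_v=0$ for odd $v$. Uncoded transmission by the even users attains the bound.

In $H^-$ we have $R_0=0$. By (P), the sum is at most $L/2$, with equality only when the odd users have rate 1 and the even users have rate 0. Uncoded transmission attains this too. Every $R_v$ with $v\ne0$ has changed.

**Odd $L$:** The arcs cannot alternate in direction, so we may number the users with $L-1\to0\to1$. For $0\le k\le L$, define a state $H_k$. Let $t_i=2$ for $i<k$ and $t_i=1$ otherwise. The direct link of $i$ and the arcs leaving $i$ have gain $t_i$, except that $n_{L-1,0}=t_{L-1}+1$. Take $m=1$, $H^+=H_{w+1}$ and $H^-=H_w$.

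By (3),
$$R_i+R_{i+1}\le t_i\quad(0\le i\le L-2),\qquad R_{L-1}+R_0\le t_{L-1}+1.$$
The sum is at most $(L+k+1)/2$, and attaining this makes all $L$ inequalities equalities. Since $L$ is odd, these equations have a unique solution. Passing from $H_w$ to $H_{w+1}$ raises one right side by 1, which changes every rate by $\pm1/2$. It remains to attain the bound.

Say that level $l$ of $T_i$ has height $t_i+1-l$. Every link preserves height, except that the arc $L-1\to0$ raises it by one.

For even $k$, the even users send at height 1 and the odd users $i<k$ send at height 2. No desired symbol meets interference, and the sum is $(L+1)/2+k/2$.

For odd $k$, use two slots. At height 1, the odd users send a new symbol in slot 1 and the even users send one in slot 2. Each even user $i<k$ also sends a new symbol at height 2 in both slots. It repeats the second of these at height 1 in slot 1. Decoding is as follows.

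- An odd receiver subtracts its observation at height 2 in slot 2 from its observation at height 1 in slot 1.
- An even receiver other than $D_0$ is interfered with only at height 1 in slot 1, which it does not need.
- At $D_0$, height 1 is clean in both slots and supplies two of its three symbols. The third is at height 2 in slot 1. It meets interference only when $k=L$, from the repeated symbol of user $L-1$. That symbol is observed at height 3 in slot 2 and is subtracted.

This integer scheme delivers $L+k+1$ symbols in two slots. ∎

## APPENDIX B
## THE GAUSSIAN MODEL

Rounding and digit expansions are applied separately to real and imaginary parts.

**Part 1:** Fix one of the states $H$ used in the converse and an integer $Q\ge2$. Put $a_{ij}=Q^{n_{ij}}$ if $n_{ij}>0$, and $a_{ij}=0$ otherwise. Let $\hat X_i$ consist of the first $q$ base-$Q$ digits of the fractional part of $X_i$. Let $\hat Y_j$ be the resulting deterministic output over $\mathcal A=\mathbb Z_Q^2$.

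Let $F_j$ list the integer parts of the inputs, the carries in the digitwise sums at $D_j$, and the integer part of the sum of the noise and the fractional parts of the received signals. These are boundedly many integers per channel use, with bounded average second moments. Hence $\mathbb H(F_j)=O(N)$ bits, uniformly in $Q$. Given $F_j$, the blocks $\lfloor Y_j\rfloor$ and $\hat Y_j$ determine each other.

Rounding $Y_j$ loses only $O(N)$ bits. Indeed, write $X$ for all inputs and $\mathsf h$ for differential entropy. Then
$$I(X;Y_j\mid\lfloor Y_j\rfloor)=\mathsf h(Y_j\mid\lfloor Y_j\rfloor)-\mathsf h(\xi_j)+\mathbb H(\lfloor Y_j\rfloor\mid X),$$
and the first term is nonpositive. Consequently,
$$|I(X_j;Y_j)-I(\hat X_j;\hat Y_j)|=O(N).$$

By Lemma 1, achievable rates divided by $2\log Q$ have all their limit points in $\mathcal P(H)$ as $Q\to\infty$. Conversely, use the inputs of an integer scheme as digits, and subtract $(1+\mathrm i)/2$ to meet the power constraint. Random coding over these inputs achieves the sum $2\sigma(H)\log Q-O(1)$. The compactness argument of Section III-B now gives $\alpha^*(h)<1$. ∎

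**Part 2:** Use logarithms to base 4, so that rate $r$ means $4^{Nr}$ messages. All implied constants below are absolute. Put $n_{ij}=\lceil\log_2\max(1,|a_{ij}|)\rceil$. Let $[x]_l$ be $x$ rounded down to the grid of spacing $2^{-l}$. Level $l\in\{1,\dots,q\}$ is the pair of $l$-th binary digits. Level 0 is the integer part, and level $q+1$ is the remainder. For a code, define $p_i(l)$ as before. Then $p_i(0)=O(1)$, and $p_i(l)\le1$ for $1\le l\le q$. Define $A_j$, $W_{j,k}$ and $c_{j,k}$ from the $n_{ij}$.

*Upper bound.* Let $j$ be a child of $i$. Given $[X_i]_{(n_{ij}-k)^+}$ and $[X_j]_{n_{jj}-k}$, the unknown signal at $D_j$ has power $O(4^k)$. Hence
$$I(X_i,X_j;Y_j)\le\mathbb H([X_i]_{(n_{ij}-k)^+})+\mathbb H([X_j]_{n_{jj}-k})+Nk+O(N).$$
Also,
$$I(X_i;Y_j\mid X_j)\ge\mathbb H([X_i]_{n_{ij}})-O(N).$$
This is trivial if $n_{ij}=0$. Otherwise it holds because $a_{ij}X_i+\xi_j$ locates $X_i$ within $O(1)$ grid steps in mean square. Subtracting the two inequalities gives (5), up to $O(1)$, for $R_j=I(X_j;Y_j)/N$. The proof of Lemma 4 then gives (6) up to $O(K)$.

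*Codes.* Choose $\gamma>0$ so that a ball of radius $8\sqrt N$ in $\mathbb C^N$ meets at most $4^{\gamma N}$ unit grid cells. Such a constant exists by a volume bound. Fix an integer $\kappa>2\gamma+3$.

Each informed user gives level 0 rate zero and trims a further $\kappa$ for each child. Its rates then satisfy
$$r_i(W_{j,k})\le(c_{j,k}-\kappa)^+.\tag{7}$$
It generates a superposition code as before. By time-sharing with silence, we may start from a code of power strictly below one, so the power constraint holds with probability tending to one. The common scrambler is replaced by a common Haar-random unitary matrix on $\mathbb C^N$. The informed users' receivers invert it without changing the law of the noise.

An uninformed user $j$ removes from $A_j$, for each receiver $D_t$ it reaches, the $\kappa$ largest elements not exceeding $n_{jt}$, or all of them if there are fewer. This includes $t=j$. It takes all blocks whose digits are supported on the remaining levels. From these it greedily selects a codebook with $\|a_{jj}(z-z')\|>2^\kappa\sqrt N$ for $z\ne z'$. The blocks lie on the grid of spacing $2^{-n_{jj}}$, so this costs $O(1)$ in rate. Before transmission, the user subtracts $(1+\mathrm i)/2$ and applies a unitary matrix $U_j$, chosen below. We omit the known offsets. The indicator of its remaining levels satisfies (7) for each of its children. The total rate lost is $O(K)$.

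*Decoding at a child.* Fix $U_j$, and let the matrix $U$ of the parent $i$ be Haar-random. Then
$$Y_j=a_{ij}Ux+a_{jj}U_jz+\xi_j.$$
Put $\bar x=[x]_{n_{ij}}$. With probability tending to one, the parent's message is separated and $Y_j$ is within $3\sqrt N$ of $a_{ij}U\bar x+a_{jj}U_jz$. The receiver searches for a pair $(\bar x',z')$ with these two properties. A wrong $z'$ requires
$$\|a_{ij}U(\bar x-\bar x')+a_{jj}U_j(z-z')\|\le6\sqrt N.\tag{8}$$

Define $k$ by $2^k\sqrt N<\|a_{jj}(z-z')\|\le2^{k+1}\sqrt N$. Then $\kappa\le k\le n_{jj}$, and (8) implies $\|a_{ij}(\bar x-\bar x')\|\le2^{k+2}\sqrt N$. We count the candidates that meet these two distance bounds.

- The words $z'$ occupy at most $4^{\gamma N}$ cells at level $n_{jj}-k$. Each cell contains at most $4^{N(k-c_{j,k}-\kappa)^+}$ of them.
- The words $\bar x'$ occupy at most $4^{\gamma N}$ cells at level $(n_{ij}-k)^+$. When $n_{ij}\le k$, this holds because all codewords share level 0. By separation and (7), each cell contains at most $4^{N(c_{j,k}-\kappa)^+}$ of them.

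There are thus at most $4^{N(2\gamma+k-\kappa)}$ pairs. For each pair, (8) is impossible if $\bar x'=\bar x$. Otherwise it confines a uniform direction in $\mathbb R^{2N}$ to a cap with an acute half-angle of sine at most $2^{3-k}$. This has probability at most $(2^{3-k})^{2N-1}$. The union bound is
$$\sum_{k=\kappa}^{n_{jj}}2^{k-3}\,4^{N(2\gamma+3-\kappa)}\longrightarrow0.$$

Each uninformed user, children first, can therefore fix a matrix that serves all its children, using only the gains in its subtree. The informed users then fix a good realization of their codes and their common matrix. For $\epsilon$ small enough, the sum-rate is $C_{sum}-O(K)$. ∎
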